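# Iterative proportional fitting without triangulation: linear time for bounded interior marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tree implementations of the iterative proportional fitting procedure pay for a triangulation of the scheme: with $d$ levels per variable and treewidth $w$, they handle tables of at least $d^{w+1}$ entries. We show that this cost can be avoided for every fixed scheme under two conditions. The given marginals must be at most a fixed multiple of the uniform distribution, and some extension must be at least a fixed multiple of it. A sampled and clipped form of the procedure then finds the maximum-entropy extension, to any fixed accuracy in total variation, in time and space linear in the size of the marginal tables. The fit can also be evaluated or sampled in constant time. The constants are independent of the numbers of levels, but they come from the hypergraph removal lemma and are very large. Under the randomised exponential time hypothesis, no running-time exponent independent of the scheme survives if either condition is dropped, or if the dependence on the accuracy must be polylogarithmic.

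*Keywords:* Hypergraph removal lemma; Iterative proportional fitting procedure; Maximum-entropy extension; Probabilistic database; Treewidth

## 1. Introduction

The iterative proportional fitting (IPF) procedure (Deming and Stephan, 1940) computes the maximum-entropy extension (MEE) of a consistent family of marginal distributions (Csiszár, 1975). Each step needs a marginal of the current approximation. Jiroušek and Přeučil (1995) obtain it from an acyclic cover of the scheme, and Badsberg and Malvestuto (2001) optimise the trees along which the cover is updated. Teh and Welling (2003) and Endo and Takemura (2009) organise the steps more economically. In all these exact methods the exponent of the cost is set by the cover. If all two-way marginals of $k$ variables with $d$ levels are given, the input has about $k^2d^2/2$ entries and the cover has $d^k$. General algorithms for maximum entropy (Singh and Vishnoi, 2014; Straszak and Vishnoi, 2019) call a counting oracle and so meet the same obstacle.

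This paper asks when the cover can be dispensed with. The scheme is fixed and the numbers of levels are arbitrary. Call the marginals *bounded* if none of their entries exceeds a fixed multiple of its uniform value. Call them *interior* if some extension dominates a fixed multiple of the uniform distribution. The first condition can be read off the input. The second holds for any consistent input after flattening, that is, after mixing with a fixed small amount of the uniform distribution.

We prove that, for bounded interior marginals and any fixed accuracy, the MEE can be computed by a randomised algorithm in time linear in the input, whatever the treewidth (Theorem 2). In the example above the cost falls from order $d^k$ to order $d^2$. A single fitted value, a random cell or the entropy costs a constant number of operations. The result is asymptotic, and its constants are far too large for practical use.

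We also prove, under the randomised exponential time hypothesis, that the three restrictions are needed (Theorem 3). For unbounded marginals, and for high accuracy, the exponent of any algorithm must grow with the treewidth on all schemes of bounded rank. For bounded marginals that are not interior, it is unbounded over schemes of rank two.

Estimating marginals by simulation is an old idea (Geyer and Thompson, 1992), and constant-size samples are known to suffice for dense constraint problems (Alon et al., 2003). The difficulty here is that sampling is accurate only if the MEE is spread out, and the hypotheses do not say that it is. Earlier work on overlapping marginals takes such a property as an assumption. Eckstein and Lakhal (2025) assume bounded log-densities for the iterates and their limit. Gladkov et al. (2020) assume an extension with density bounded above and below in their duality theory, and construct extensions when the marginals are close to a product. We derive such an extension from our two conditions (Theorem 1). The tool is the removal lemma; Haxell and Rödl (2001) used the related regularity method for fractional packings.

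The paper is organised as follows. Section 2 fixes the notation. Section 3 shows that bounded factors suffice to approximate the MEE. Section 4 gives the implementation, and Section 5 the lower bounds. Section 6 contains closing remarks.

## 2. Background

### 2.1. Hypergraphs

Let $\boldsymbol H$ be a hypergraph with $n$ edges and vertex set $V$, and let $k=|V|$. Its *rank* is the largest cardinality of an edge. Its *2-section* is the graph joining two vertices that lie in a common edge, and its *treewidth* is that of the 2-section. A *face* is a possibly empty subset of an edge, and $\Delta$ denotes the family of faces. We put $N=2^k$ and $\kappa=3^k$.

Each vertex is a variable with a finite nonempty set of levels. A *state* of $X\subseteq V$ assigns a level to each variable in $X$, and a *cell* is a state of $V$. We write $\|X\|$ for the number of states of $X$, and $\|\boldsymbol H\|=\sum_{E\in\boldsymbol H}\|E\|$. Let $U$ be the uniform distribution on the cells. A set of cells is *$T$-determined* if membership depends only on the state of $T$.

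We use the removal lemma of Gowers and of Nagle, Rödl, Schacht and Skokan in the following form.

**Lemma 1** (Tao, 2006, Corollary 1.14). *For all $k$ and $\alpha>0$ there is $\delta>0$, independent of the numbers of levels, with the following property. Let $A_T$ be $T$-determined for each $T\in\Delta$, and let $U(\bigcap_T A_T)\le\delta$. Then $\bigcap_T A_T$ is covered by $T$-determined sets $Z_T$, $T\in\Delta$, with $U(Z_T)\le\alpha$.*

Tao's statement is for uniform hypergraphs with vertex classes of arbitrary nonzero sizes. Padding each face with new one-level variables gives the form above.

### 2.2. Probabilistic databases

Let $\mathbb E$ denote expectation under $U$, and $\mathbb E_S$ conditional expectation given the state of $S$. Norms of functions are taken with respect to $U$. Every distribution is represented by its *density*, that is, its probabilities multiplied by the number of states. The marginal of a density $R$ on $S$ is then $\mathbb E_SR$.

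A *probabilistic database* with scheme $\boldsymbol H$ is a family of densities $p_E$, one on each edge. An *extension* is a density $R$ with $\mathbb E_ER=p_E$ for all $E$, and the database is *consistent* if it has one. Let $C\ge1$ and $0<\eta\le1$. The database is

- *$C$-bounded* if $p_E\le C$ for all $E$;
- *$\eta$-interior* if it has an extension $R\ge\eta$.

*Flattening* replaces each $p_E$ by $(1-\eta)p_E+\eta$. It makes a consistent database $\eta$-interior and preserves $C$-boundedness.

Let $L$ be the space of sums $\sum_{T\in\Delta}g_T$, where $g_T$ depends only on the state of $T$. By the usual analysis-of-variance decomposition, the orthogonal projection onto $L$ is

$$\Pi=\sum_{S\in\Delta}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathbb E_T=\sum_{T\in\Delta}c_T\mathbb E_T,\qquad \sum_T|c_T|\le\kappa .$$

Hence, for any function $F$ and any $\theta\in L$,

$$\mathbb E[F\theta]=\sum_{T\in\Delta}c_T\,\mathbb E[(\mathbb E_TF)(\mathbb E_T\theta)].\tag{1}$$

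We write $F\sim F'$ if $\mathbb E_TF=\mathbb E_TF'$ for every face $T$, or equivalently if $\Pi F=\Pi F'$.

The MEE $P$ minimises $\mathbb E[R\log R]$ over the extensions $R$. If some extension is positive, then $P$ is the unique extension of the form $e^{\theta^*}$ with $\theta^*\in L$ (Csiszár, 1975). In that case put $D=\mathbb E[P\theta^*]\ge0$, so that the entropy of $P$ is $\log\|V\|-D$. For $\theta\in L$ define

$$J(\theta)=\mathbb E[P\theta]-\mathbb Ee^\theta+1 .$$

The first term depends on $P$ only through the database. Since $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$,

$$D-J(\theta)\ge\|\sqrt P-e^{\theta/2}\|_2^2.\tag{2}$$

The IPF procedure keeps a product $\prod_Ef_E$ of tables on the edges. Its step for the edge $E$ is

$$f_E:=p_E\Big/\mathbb E_E\prod_{F\ne E}f_F.\tag{3}$$

The denominator is what a propagation tree is needed for.

**Example 1** (after Gladkov et al., 2020, Remark 2.10). Let $\boldsymbol H=\{ab,ac,bc\}$, with levels $0,\dots,d-1$. Take the marginals of the uniform distribution on the plane $a+b+c=d-1$. They are 2-bounded. They determine the mean of $(a+b+c-d+1)^2$, which is zero. Thus every extension is supported on the plane, and a uniformly drawn cell almost never meets it when $d$ is large.

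## 3. Bounded extensions

In this section a *constant* is a number depending only on $k$, $C$ and $\eta$. For the sake of an induction, Theorem 1 and Lemma 2 allow $\Delta$ to be any nonempty family of subsets of $V$ closed under taking subsets. Lemma 1 and formula (1) hold for such families too. A function $R$ is *admissible* if $R\ge\eta$ and $\mathbb E_TR\le C$ for all $T\in\Delta$. Its mean need not be 1.

**Theorem 1.** *There is a constant $M\ge1$ such that, for every admissible $R$ on at most $k$ variables, some $Q\sim R$ satisfies $1/M\le Q\le M$.*

**Example 1** (*continued*). After flattening, the obvious extension still has density of order $d$ on the plane. Theorem 1 provides another whose density is bounded independently of $d$.

For $k=0$ take $Q=R$. Let $k\ge1$, and suppose that the theorem holds for $k-1$ with constant $M_0$. Fix an admissible $R$, a nonempty $S\in\Delta$ and a state $x$ of $S$. The function $R(x,\cdot)$ is admissible for the family $\{T\setminus S:S\subseteq T\in\Delta\}$. Applying the induction hypothesis to each $x$ gives a function $Q_S$ on the cells with

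$$1/M_0\le Q_S\le M_0,\qquad \mathbb E_TQ_S=\mathbb E_TR\quad(S\subseteq T\in\Delta).\tag{4}$$

Put $\gamma=1/(2\kappa NM_0^2)$. For $\theta\in L$ define

$$\Phi_S=\mathbb E_S|\theta|,\qquad \Phi=\max_{\emptyset\ne S\in\Delta}\gamma^{|S|}\Phi_S ,$$

an empty maximum being 0. As $N\gamma\le1$, we have $\mathbb E\Phi\le\mathbb E|\theta|$. The next lemma is a stopping-time argument of Calderón–Zygmund type. It controls the cells where $\Phi$ is large.

**Lemma 2.** *There is a constant $K$ with the following property. Let $R'\ge0$, $R'\sim R$, $\theta\in L$, $\Lambda\ge\mathbb E|\theta|$ and $\mathcal B=\{\Phi>\Lambda\}$. Then*

$$\mathbb E[R'\theta1_{\mathcal B}]\le 2M_0\,\mathbb E[\theta_+1_{\mathcal B}]-\frac1{2M_0}\mathbb E[|\theta|1_{\mathcal B}]+K\Lambda\,U(\mathcal B).$$

**Proof.** Call $S\in\Delta$ *heavy* at a cell if $\gamma^{|S|}\Phi_S>\Lambda$ there. This event is $S$-determined, and $\emptyset$ is never heavy. Summing over $S$ gives

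$$\mathbb E[R'1_{\mathcal B}]\le NC\,U(\mathcal B).\tag{5}$$

Order $\Delta$ by nondecreasing cardinality. At a cell of $\mathcal B$ let $Q=Q_S$, where $S$ is the first heavy face. Let $Q=0$ elsewhere, and put $F=Q-R'1_{\mathcal B}$.

Fix $T\in\Delta$. Let $\mathcal B_T\subseteq\mathcal B$ be the $T$-determined set on which some subset of $T$ is heavy. Take a state $x$ of $T$ in $\mathcal B_T$, and let $S$ be the first heavy subset of $T$ at $x$. By (4),

$$\mathbb E_T(R'1_{\mathcal B})(x)=\mathbb E_TR(x)=\mathbb E_TQ_S(x).$$

At a cell extending $x$ we have $Q=Q_S$, unless some $S'\not\subseteq T$ preceding $S$ is heavy. For such an $S'$ we have $|S'\cap T|<|S'|\le|S|$, so $S'\cap T$ is not heavy at $x$. Since $U$ is a product measure,

$$\mathbb E_T\Phi_{S'}(x)=\Phi_{S'\cap T}(x)\le\gamma\cdot\Lambda\gamma^{-|S'|}.$$

By Markov's inequality, $S'$ is heavy with conditional probability at most $\gamma$. Therefore $|\mathbb E_TF|\le M_0N\gamma$ on $\mathcal B_T$.

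Outside $\mathcal B_T$ we have $\Phi_T\le\Lambda\gamma^{-k}$. Also $\mathbb E|F|\le(M_0+NC)U(\mathcal B)$ by (5). Formula (1) now gives

$$|\mathbb E[F\theta]|\le\kappa M_0N\gamma\,\mathbb E[|\theta|1_{\mathcal B}]+\kappa\gamma^{-k}(M_0+NC)\Lambda\,U(\mathcal B).$$

The first coefficient equals $1/(2M_0)$. Finally, the bounds in (4) give

$$\mathbb E[Q\theta]\le2M_0\mathbb E[\theta_+1_{\mathcal B}]-M_0^{-1}\mathbb E[|\theta|1_{\mathcal B}].$$

The lemma follows with $K=\kappa\gamma^{-k}(M_0+NC)$. □

**Proof of Theorem 1.** The set $\{\Pi Q:1/M\le Q\le M\}$ is compact and convex. By the separation theorem, it contains $\Pi R$ provided that

$$\mathbb E[R\theta]\le M\,\mathbb E\theta_+-M^{-1}\mathbb E\theta_-\tag{6}$$

for all $\theta\in L$ with $\mathbb E|\theta|=1$. Put $\nu=\min\{\eta,1/(2M_0)\}$. We shall find a constant $\beta>0$ such that

$$\mathbb E\theta_+\le\beta\quad\Longrightarrow\quad\mathbb E[R\theta]\le-\nu/2.\tag{7}$$

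As $\mathbb E[R\theta]\le\kappa C$ by (1), inequality (6) then holds with $M=\max\{2/\nu,(\kappa C+1)/\beta\}$.

Suppose that $\mathbb E\theta_+\le\beta$, and let $\Lambda_1=\exp(8K/\nu)$. Since $\int_1^{\Lambda_1}U(\Phi>\Lambda)\,d\Lambda\le1$, some $\Lambda\in[1,\Lambda_1]$ satisfies $\Lambda U(\Phi>\Lambda)\le\nu/(8K)$. For this $\Lambda$, Lemma 2 gives

$$\mathbb E[R\theta1_{\mathcal B}]\le2M_0\beta-\nu\,\mathbb E[|\theta|1_{\mathcal B}]+\nu/8.\tag{8}$$

Let $\mathcal G$ be the complement of $\mathcal B$. On $\mathcal G$, both $\theta$ and each term of $\theta=\sum_Tc_T\mathbb E_T\theta$ are bounded in absolute value by $Y=\kappa\Lambda_1\gamma^{-k}$. Put $\rho=\nu/(16C)$, and cut $[-Y,Y]$ into a constant number $I$ of intervals of length at most $\rho/N$.

Prescribing an interval for each term defines a set of cells of the form $\bigcap_TA_T$, as in Lemma 1. At most $I^N$ such sets cover $\mathcal G$, and $\theta$ varies by at most $\rho$ on each. If one of them meets $\{\theta\ge2\rho\}$, then $\theta\ge\rho$ throughout it, so its measure is at most $\beta/\rho$.

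Take $\delta$ from Lemma 1 for $\alpha=\nu/(8YNCI^N)$, and require $\beta\le\rho\delta$. The integral of $R$ over each such set is then at most $NC\alpha$. Consequently

$$\mathbb E[R\theta_+1_{\mathcal G}]\le2\rho C+YI^NNC\alpha=\nu/4 .$$

Since $R\ge\nu$,

$$\mathbb E[R\theta1_{\mathcal G}]\le\nu/4+\nu\beta-\nu\,\mathbb E[|\theta|1_{\mathcal G}].$$

Adding (8) yields $\mathbb E[R\theta]\le-5\nu/8+(2M_0+\nu)\beta$. This proves (7) for a sufficiently small constant $\beta$. □

For the rest of the section, fix a $C$-bounded $\eta$-interior database with scheme $\boldsymbol H$. It has an admissible extension $R$, and hence an extension $Q$ as in Theorem 1. Thus $D\le\log M$. Moreover, $0\le D=\mathbb E[Q\theta^*]$ and $\mathbb E\theta^*_+\le\mathbb EP=1$, so

$$\mathbb E|\theta^*|\le\Lambda_0:=M^2+1.\tag{9}$$

We strengthen (9) to uniform integrability by a self-improvement argument in the manner of Gehring (1973).

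**Lemma 3.** *For every $\xi>0$ there is $\alpha=\alpha(k,C,\eta,\xi)>0$ such that $|\mathbb E[F\theta^*]|\le\xi$ whenever $|\mathbb E_TF|\le2C$ and $\|\mathbb E_TF\|_1\le\alpha$ for all $T\in\Delta$.*

**Proof.** Apply Lemma 2 with $R'=P$, $\theta=\theta^*$ and $\Lambda\ge\Lambda_0$. Using $P\theta^*\ge-1$, $\theta^*_+\le P$ and (5), we obtain

$$\mathbb E[|\theta^*|1_{\mathcal B}]\le K_1\Lambda\,U(\mathcal B)$$

for a constant $K_1$. At each cell of $\mathcal B$, the maximum defining $\Phi$ is attained by a heavy face. Hence

$$\mathbb E[\Phi1_{\mathcal B}]\le\sum_{S\ne\emptyset}\gamma^{|S|}\mathbb E[\Phi_S1_{\{S\text{ heavy}\}}]\le\mathbb E[|\theta^*|1_{\mathcal B}].$$

The function $\Gamma(\Lambda)=\mathbb E(\Phi-\Lambda)_+$ is Lipschitz, with derivative $-U(\Phi>\Lambda)$ almost everywhere. It therefore satisfies $\Gamma\le-K_1\Lambda\Gamma'$ for $\Lambda\ge\Lambda_0$, and so $\Gamma(\Lambda)\le\Lambda_0(\Lambda_0/\Lambda)^{1/K_1}$.

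Every face $T$ has $|\mathbb E_T\theta^*|\le\gamma^{-k}(\Lambda+(\Phi-\Lambda)_+)$. By (1),

$$|\mathbb E[F\theta^*]|\le\kappa\gamma^{-k}\big(\Lambda\alpha+2C\,\Gamma(\Lambda)\big).$$

Choose $\Lambda$ large and then $\alpha$ small. □

Let $J_B$ be the maximum of $J(\sum_Eg_E)$ over tables $g_E$ on the edges with $|g_E|\le B$. Such box constraints are dual to a relaxation of the marginal constraints (Dudík et al., 2007).

**Lemma 4.** *For every $\xi>0$ there is $B=B(k,C,\eta,\xi)$ such that $J_B\ge D-\xi$. If $\boldsymbol H$ has rank at most two, there is a constant $B$ such that $J_B=D$.*

**Proof.** Let $\theta=\sum_Eg_E$ attain $J_B$. Put $W=e^\theta$, $w_E=\mathbb E_EW$ and $\omega=\sum_E\|p_E-w_E\|_1$. The derivative of $J$ in $g_E(x)$ has the sign of $p_E(x)-w_E(x)$. Thus $g_E=B\operatorname{sign}(p_E-w_E)$ wherever $p_E\ne w_E$. With $\varphi(x)=x\log x-x+1\ge0$, it follows that

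$$J_B=B\omega+\mathbb E\varphi(W).$$

In particular, $\omega\le(\log M)/B$.

Let $\mathcal G$ be the set where $w_E\le2C$ for every $E$. Where $w_E>2C$ we have $w_E-p_E\ge w_E/2\ge1$. So the complement of $\mathcal G$ has measure at most $\omega$, and the integral of $W$ over it is at most $2\omega$. Therefore $F=W1_{\mathcal G}-P$ satisfies $|\mathbb E_TF|\le2C$ and $\|\mathbb E_TF\|_1\le3\omega$ for every face $T$.

The inequality $x\log x-x\ge xy-e^y$ gives $\varphi(W)\ge W\theta^*-P+1$. Hence

$$J_B\ge\mathbb E[\varphi(W)1_{\mathcal G}]\ge D+\mathbb E[F\theta^*]-\omega .$$

The first assertion follows from Lemma 3 on taking $B$ large.

Now let the rank be at most two. Fix a variable $a$, and put $\theta'=\mathbb E_{V\setminus\{a\}}\theta^*$. Then $\theta^*-\theta'$ is a sum of tables on edges containing $a$, so

$$\mathbb E_a[Q(\theta^*-\theta')]=\mathbb E_a[P(\theta^*-\theta')]\ge\mathbb E_a[P-e^{\theta'}]\ge-1 .$$

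The last step uses $\mathbb E_ae^{\theta'}=\mathbb Ee^{\theta'}\le1$, which is Jensen's inequality. By (9), $\mathbb E_a[Q\theta^*]\ge-1-M\Lambda_0$. Also $\mathbb E_a\theta_+^*\le\mathbb E_aP\le C$, whence $\mathbb E_a\theta^*_-\le M(1+M\Lambda_0+MC)$. Thus $|\mathbb E_a\theta^*|$ is bounded by a constant.

It follows that the constant term and the main effects of $\theta^*$ are bounded. The other terms of $\theta^*$ are

$$\theta_{ab}=\mathbb E_{ab}\theta^*-\mathbb E_a\theta^*-\mathbb E_b\theta^*+\mathbb E\theta^*,\qquad ab\in\boldsymbol H .$$

They are bounded above, because $\mathbb E_{ab}\theta^*\le\log p_{ab}\le\log C$. Hence $\theta^*\le\theta_{ab}+K_2$ for a constant $K_2$. Then $\eta\le p_{ab}\le\exp(\theta_{ab}+K_2)$ bounds $\theta_{ab}$ below. So $\theta^*$ is itself a sum of bounded tables on the edges. □

## 4. Fitting by sampling

The implementation stores only the tables $f_E$. It estimates the denominator of (3) from a few random cells and clips the result. For a state $x$ of $E$ and a cell $v$, let $v[x]$ be $v$ with its $E$-coordinates replaced by $x$.

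**Sampled fitting (SF) algorithm**

*Input:* A probabilistic database, a bound $B>0$, and integers $\tau$ and $\ell$.

*Output:* Tables $f_E$, representing $W=\prod_Ef_E$.

*Step 1.* Set $f_E:=1$ for every edge $E$.

*Step 2.* Perform $\tau$ cycles. In each cycle visit every edge $E$ once, in any order, and do the following.

- Draw $\ell$ independent uniform cells $v_1,\dots,v_\ell$.
- For each state $x$ of $E$, compute $a(x):=\ell^{-1}\sum_{j=1}^\ell\prod_{F\ne E}f_F(v_j[x])$.
- Set $f_E(x)$ to the point of $[e^{-B},e^B]$ nearest to $p_E(x)/a(x)$.

The analysis follows the usual pattern for block coordinate ascent (Beck and Tetruashvili, 2013).

**Lemma 5.** *Let the database be $C$-bounded and $\eta$-interior, and let $0<\xi<1$. Put*

$$A=\max\{C,e^{nB}\},\qquad\sigma=\frac{\xi^2}{64n^2A^6},\qquad\tau=\Big\lceil\frac{64nA^6}{\xi^2}\Big\rceil,\qquad\ell=\Big\lceil\frac{4n\tau A^4}{\xi\sigma^2}\Big\rceil .$$

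*Then $J(\log W)\ge J_B-2\xi$ with probability at least $1-\xi$.*

**Proof.** Regard $J$ as a concave function of the tables $g_E=\log f_E$, and put $\theta=\sum_Eg_E$. Its $L^2$-gradient in the block $E$ is $\nabla_E=p_E-\mathbb E_Ee^\theta$. On the box $|g_E|\le B$ we have $1/A\le e^\theta\le A$. Therefore:

- $|\nabla_E|\le A$;
- $\|\nabla_E(g)-\nabla_E(g')\|_2\le A\sum_F\|g_F-g'_F\|_2$;
- $J$ is $(1/A)$-strongly concave in each block.

If $a(x)$ were replaced by its mean, a step would produce the maximiser $\bar g_E$ of $J$ over its block of the box. Both $a(x)$ and its mean lie in $[1/A,A]$, and its variance given the past is at most $A^2/\ell$. So the expected squared $L^2$-distance of the new table from $\bar g_E$ is at most $A^4/\ell$. With probability at least $1-\xi$, this distance is at most $\sigma/2$ in all $n\tau$ steps. We assume from now on only that it is at most $\sigma$, which leaves room for rounding.

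Consider a cycle starting at $g$. Put $\delta_E=\|\bar g_E-g_E\|_2$ and $\delta=\sum_E\delta_E$. The step for $E$ raises $J$ by at least $\delta_E^2/(2A)-A\sigma$. So the cycle raises $J$ by at least

$$\delta^2/(2nA)-nA\sigma.\tag{10}$$

Let $g^\circ$ attain $J_B$, and let $\nabla'_E$ be the gradient that would follow the exact step for $E$. Then $\langle\nabla'_E,g^\circ_E-\bar g_E\rangle\le0$ and $\|\nabla_E(g)-\nabla'_E\|_2\le A(\delta+n\sigma)$. By concavity,

$$J_B-J(g)\le\sum_E\langle\nabla_E(g),g^\circ_E-g_E\rangle\le A\delta+2nBA(\delta+n\sigma)\le3A^2(\delta+n\sigma).$$

If the gap $J_B-J(g)$ is at least $\xi$, then $\delta\ge\xi/(4A^2)$, and (10) is at least $\xi^2/(64nA^5)$. No cycle increases the gap by more than $nA\sigma\le\xi$. The initial gap is $J_B\le nB+1\le A$. Hence the gap is at most $2\xi$ after $\tau$ cycles. □

We count arithmetic operations, comparisons, table look-ups and uniform draws of a level. The stored values lie in a fixed compact subinterval of $(0,\infty)$, so a fixed number of digits suffices.

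**Theorem 2.** *Fix a scheme $\boldsymbol H$, $C\ge1$ and $\eta,\varepsilon\in(0,1)$. For all $C$-bounded $\eta$-interior databases with scheme $\boldsymbol H$, with arbitrary numbers of levels, the following hold.*

(i) *With suitable parameters, the SF algorithm uses $O(\|\boldsymbol H\|)$ operations and storage. Its output satisfies $\|W-P\|_1\le\varepsilon$ with probability at least $1-\varepsilon$.*

(ii) *Given random access to the database, $O(1)$ operations suffice for each of these tasks: evaluating $W$ at a given cell; drawing a cell whose law is within $\varepsilon$ of $P$ in total variation; estimating the entropy of $P$ to within $\varepsilon$, with probability at least $1-\varepsilon$.*

*The implied constants depend only on $k$, $C$, $\eta$ and $\varepsilon$. For rank at most two they are polynomial in $1/\varepsilon$, with a degree independent of the scheme.*

**Proof.** Put $\xi=\varepsilon^2/100$. Take $B$ from Lemma 4, and $\tau,\ell$ from Lemma 5. With probability at least $1-\xi$ we have $D-J(\log W)\le3\xi$. By (2) and the Cauchy–Schwarz inequality,

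$$\|W-P\|_1\le\sqrt{3\xi}\,(2+\sqrt{3\xi})\le0.6\,\varepsilon .$$

A step for $E$ takes $O(n\ell\|E\|)$ operations. This proves (i).

For (ii), draw the $n\tau\ell$ random cells in advance. Given a cell $v$, retain only the levels that occur in $v$ or in one of those cells. Each variable retains at most $n\tau\ell+1$ levels. The update of an entry with retained levels refers only to entries with retained levels. Running the algorithm on these entries alone therefore gives $W(v)$ in $O(1)$ operations.

To draw a cell, propose a uniform $v$ and accept it with probability $W(v)/A$. Stop after $\lceil3A\log(1/\xi)\rceil$ proposals, returning any cell if none was accepted. When the fit has succeeded, $\mathbb EW\ge0.4$, so all proposals are rejected with probability at most $\xi$. An accepted cell has density $W/\mathbb EW$, which is within $0.6\,\varepsilon$ of $P$ in total variation. The total error is at most $2\xi+0.6\,\varepsilon\le\varepsilon$.

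Next, $J(\log W)$ is the mean of the bounded function $\sum_Ep_E\log f_E-W+1$, which can be evaluated at any cell as above. A sample of constant size estimates this mean, and hence $D$ and the entropy.

For rank at most two, $B$ does not depend on $\varepsilon$, and the last assertion follows from the formulas for $\tau$ and $\ell$. □

In practice IPF is stopped when the marginals fit. For that criterion the interior condition is not needed.

**Corollary 1.** *Fix $\boldsymbol H$, $C$ and $\varepsilon\in(0,1)$. For every consistent $C$-bounded database, $O(\|\boldsymbol H\|)$ operations give, with probability at least $1-\varepsilon$, tables whose product $W$ satisfies $\|\mathbb E_EW-p_E\|_1\le\varepsilon$ for every edge $E$.*

**Proof.** Flatten with $\eta=\varepsilon/4$. This moves each $p_E$ by at most $\varepsilon/2$ in $L^1$. Then apply Theorem 2 with accuracy $\varepsilon/2$. □

## 5. When triangulation cannot be avoided

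We assume the randomised exponential time hypothesis. It implies that, for some $\lambda_0>0$, no randomised algorithm decides the 3-colourability of graphs with $m$ edges in time $O(2^{\lambda_0m})$ (Impagliazzo et al., 2001).

To obtain hardness at fixed accuracy, we must write down the marginals of a distribution that hides a colouring, without knowing the colouring. We use the local views of a private computation, as in Ishai et al. (2007). Broadbent and Grilo (2022) applied a similar idea to quantum marginals.

Let $G$ have $m$ edges and no isolated vertices. Orient the edges and divide them into $q$ groups of size at most $\lceil m/q\rceil$. Fix $t\ge1$. The *rounds* $h$ and the *indices* $j$ range over $0,\dots,t$, and arithmetic is modulo 3.

Each vertex $u$ has *shares* $a_u^j$. For each round $h$, each edge $e=uv$ has a *sign* $s_e^h=\pm1$ and *pads* $z_e^{h,j}$ with $\sum_jz_e^{h,j}=0$. Define

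$$x_e^{0,j}=a_u^j-a_v^j,\qquad x_e^{h+1,j}=s_e^hx_e^{h,j}+z_e^{h,j}.$$

There are $g=q((t+1)^2+1)$ *parties*, each with a *view* of some of these symbols.

- Party $(i,h,j)$ sees, for each edge $e$ of group $i$, the sign and all pads of round $h$, together with $x_e^{h,j}$ and $x_e^{h+1,j}$. If $h=0$, it also sees the shares of index $j$ at the ends of $e$.
- The *checker* of group $i$ sees $x_e^{t+1,j}$ for all $j$ and all $e$ in the group.

A view is *valid* if it satisfies the equations above that involve only its symbols. For a checker we also require $\sum_jx_e^{t+1,j}\ne0$ for each $e$. Two views *agree* if they coincide on their common symbols. Pairwise agreeing valid views of all the parties yield a proper colouring $\chi_u=\sum_ja_u^j$, because $\sum_jx_e^{t+1,j}=\pm(\chi_u-\chi_v)$.

Conversely, let $\chi$ be a proper colouring. Choose the shares uniformly subject to $\sum_ja_u^j=\chi_u$, and choose the signs and pads uniformly and independently. This produces random valid views that agree. Each single view is uniform over the valid views of its party. The symbols common to two parties are uniform over their possible values.

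**Lemma 6.** *The joint law of the views of any $t$ parties does not depend on $\chi$. It can be computed from $G$ in time $2^{O(m/q)}m^{O(1)}$, with implied constants depending only on $t$.*

**Proof.** Some index $j^*$ and some round $h^*$ belong to none of the $t$ parties of the form $(i,h,j)$. The $t$ views are then functions of

- the shares of index other than $j^*$;
- the signs and pads of rounds other than $h^*$;
- the vectors $(x_e^{h^*+1,j})_j$.

The objects in the first two items are independent and uniform. Condition on all shares and on all rounds other than $h^*$. Each vector $(x_e^{h^*,j})_j$ has nonzero sum. The signs and pads of round $h^*$ therefore make the vectors in the third item independent and uniform among vectors with nonzero sum.

This describes the law without reference to $\chi$. At most $t$ groups are involved, so the law can be computed by enumeration. □

In the next theorem, entries are rational and $S$ is the bit length of the input. To *sample* the MEE means to draw a cell whose law is within $1/4$ of it in total variation.

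**Theorem 3.** *Assume the randomised exponential time hypothesis, and let $r\ge2$ and $c\ge1$. There is $w$ such that (a) and (b) hold for every scheme $\boldsymbol H$ of rank at most $r$ and treewidth at least $w$.*

(a) *No algorithm samples the MEE of every $1/(4n)$-interior database in time $O(S^c)$.*

(b) *No algorithm, given $\varepsilon$ and a 2-bounded $1/2$-interior database, computes in time $O((S\log(1/\varepsilon))^c)$ positive tables on the edges whose product $W$ satisfies $\|W-P\|_1\le\varepsilon$ with probability at least $1-\varepsilon$.*

*Furthermore,*

(c) *for some scheme of rank two, no algorithm samples the MEE of every consistent 2-bounded database in time $O(S^c)$.*

**Proof.** In each case we show that such an algorithm would decide 3-colourability in time $O(2^{K m/q})$, up to a polynomial factor, where $K$ depends only on $r$ and $c$. For large $q$ this contradicts the hypothesis. In (a) and (c), the algorithm is stopped at its time bound and the resulting colouring is verified. Its behaviour when $G$ is not colourable is therefore irrelevant.

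(a) Take $t=2r$. If $w$ is large enough, the 2-section of $\boldsymbol H$ has a $g\times g$ grid minor (Robertson and Seymour, 1986). We place the views on this grid, as is standard for constraint problems (Grohe, 2007).

A variable in the branch set at position $(\alpha,\beta)$ has as its levels the agreeing pairs of valid views of parties $\alpha$ and $\beta$. All other variables have one level. The largest number of levels is $d=2^{O(m/q)}$.

Let $A_E$ be the set of cells in which any two variables of $E$ that carry a view of the same party carry the same view. Consider a cell in $\bigcap_EA_E$. The first view is constant along each row of the grid, the second is constant along each column, and the diagonal identifies the two. The cell therefore gives pairwise agreeing valid views, and hence a colouring. Conversely, a colouring gives such a cell.

If $G$ is colourable, the random views define a distribution on $\bigcap_EA_E$. Each edge involves at most $2r$ parties, so Lemma 6 computes its marginals. Flatten them with $\eta=1/(4n)$. Every extension of the resulting database gives each $A_E$ probability at least $1-\eta$, and their intersection probability at least $3/4$. A sample of the MEE thus yields a colouring with probability at least $1/2$.

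(b) We use the algorithm to compute $U(\bigcap_EA_E)$ for the same sets. Reductions from counting to fitting appear in Singh and Vishnoi (2014), Bresler et al. (2014) and Montanari (2015); here we need to keep track of the exponent.

Choose $\rho>0$ with $\kappa(e^\rho-1)\le1/4$. The map $\Psi(\theta)=\Pi(e^\theta-1-\theta)$ vanishes at 0 and is $1/4$-Lipschitz in the sup norm on the ball $\{\theta\in L:\|\theta\|_\infty\le\rho\}$.

Let $\mu\in L$ with $\|\mu-1\|_\infty\le3\rho/4$. By the contraction principle, the ball contains a solution $\Theta(\mu)$ of

$$\mu=1+\theta+\Psi(\theta)=\Pi e^\theta .$$

The marginals of $\mu/\mathbb E\mu$ form a 2-bounded $1/2$-interior database. Its MEE is $e^{\Theta(\mu)}/\mathbb E\mu$, which is at least $1/2$. If $\mu$ is stored as a sum of tables on the edges, this database is computed in $O(\|\boldsymbol H\|)$ operations. One call of the algorithm then gives $\Theta(\mu)$, in the same form, with sup-norm error $O(d^k\varepsilon)$.

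Given $\theta_0\in L$ with $\|\theta_0\|_\infty\le\rho/4$, put $\mu^*=\Pi e^{\theta_0}$ and iterate

$$\mu_0=1,\qquad\mu_{j+1}=\mu_j+\theta_0-\Theta(\mu_j).$$

We have $\|\Theta(\mu_j)-\theta_0\|_\infty\le\frac43\|\mu_j-\mu^*\|_\infty$ and $\mu_{j+1}-\mu^*=\Psi(\Theta(\mu_j))-\Psi(\theta_0)$. Allowing an error $\zeta\le\rho/5$ in each step,

$$\|\mu_{j+1}-\mu^*\|_\infty\le\tfrac13\|\mu_j-\mu^*\|_\infty+\zeta .$$

Since $\|1-\mu^*\|_\infty\le5\rho/16$, all iterates satisfy $\|\mu_j-1\|_\infty\le5\rho/8$, so the iteration is well defined.

Take $\varepsilon=d^{-2k-1}$ and round the tables to $O(\log d)$ bits, so that $\zeta=O(d^{-k-1})$. After $O(\log d)$ calls we know $\mathbb E\mu^*=\mathbb Ee^{\theta_0}$ to within $O(d^{-k-1})$, with high probability.

Now let $\theta_0=\sum_E\log(1+\lambda1_{A_E})$ for small $\lambda>0$. Then $\mathbb Ee^{\theta_0}$ is a polynomial in $\lambda$ of degree at most $n$, and the coefficient of $\lambda^n$ is $U(\bigcap_EA_E)$. This coefficient is zero or at least $d^{-k}$. Interpolation at $n+1$ fixed small values of $\lambda$ decides which, for large $d$. Every call has $S=O(d^r\log d)$, as required.

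(c) Take $t=1$, with one variable for each party, whose levels are its valid views. For each pair $X,X'$ of parties, number the possible values of their common symbols $0,\dots,b-1$. Let $\phi(X)$ and $\phi'(X')$ be the numbers determined by the two views. Add a variable $y$ with levels $0,\dots,b-1$, a variable $y'$ with levels $0,\dots,2b-1$, and the edges $Xy$, $Xy'$, $X'y$, $X'y'$ and $yy'$. The scheme depends only on $q$.

If $G$ is colourable, take the random views, let each $y$ be independent and uniform, and put $y'=y+\phi(X)$. The views and their common parts are uniform. Hence all edge marginals are known without the colouring, and they are 2-bounded.

As in Example 1, these marginals force both $(y'-y-\phi(X))^2$ and $(y'-y-\phi'(X'))^2$ to have mean zero under every extension. Under the MEE, all views therefore agree with probability 1. A sample yields a colouring with probability at least $3/4$. □

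## 6. Closing remarks

For a fixed scheme, the cost of fitting bounded interior marginals to fixed accuracy is governed by the size of the input rather than by the size of an acyclic cover. Theorem 3 gives conditional evidence that none of the three restrictions can be removed. The cost of the SF algorithm is also independent of the order of the edges, so the ordering problem raised by Badsberg and Malvestuto (2001) does not arise for it. Their conjecture on the hardness of that problem is not addressed here.

The SF algorithm approximates the limit of the IPF procedure and does not reproduce its iterates. The removal lemma enters only through the choice of $B$. Lemma 5 holds for any $B$, with cost polynomial in $C$, $e^{nB}$ and $1/\xi$, and gives nearly the best fit with factors in $[e^{-B},e^B]$.

Two questions remain. Is the dependence on $1/\varepsilon$ polynomial for schemes of rank at least three? How fast may $C$ grow with the numbers of levels before an exponent independent of the treewidth becomes impossible?
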